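\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Alg}{\mathcal{L}}
\newcommand{\sgn}{\operatorname{Sgn}}
\newcommand{\para}{\operatorname{para}}
\newcommand{\err}{\operatorname{err}}

\title{Exact Sample Complexity of Memorization Neural Networks\\
and a Threshold at Threefold Over-parameterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

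\begin{document}
\maketitle

\begin{abstract}
The memorization parameter complexity $N_\D$ of a data distribution $\D$ is the least number of parameters with which ReLU networks can interpolate the i.i.d.\ datasets of $\D$. Yu, Gao, Zhang and Miao proved that memorization networks with at most $N_\D$ parameters generalize from about $N_\D^2$ samples. Their two bounds differ by powers of $\ln N_\D$ and by a factor $1/\epsilon^2$, where $\epsilon$ is the test error. We determine the sample complexity up to a constant factor and show that it depends on how many parameters the algorithm may use. Let $N_\D\le W$ and let $\delta$ be the failure probability. First, in every dimension $n\ge2$ and for $W\ge Cn$, each memorization algorithm with at most $N_\D$ parameters has sample complexity $\Theta((W^2+W\ln(1/\epsilon)+\ln(1/\delta))/\epsilon)$. Second, for $n\ge3$ and any fixed $\lambda<3$, the same lower bound holds for every learning algorithm that outputs networks with at most $\lambda W$ parameters. Finally, a memorization algorithm with $O(N_\D)$ parameters attains the smaller and optimal order $\Theta((W^2+\ln(1/\delta))/\epsilon)$. When skip connections are allowed and nonzero parameters are counted, it uses $3N_\D+O(1)$ parameters, so the over-parameterization ratio needed for optimal generalization is exactly three.
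\end{abstract}

\section{Introduction}

A neural network memorizes a dataset if it classifies every point of the dataset correctly. Deep ReLU networks can memorize $N$ separated points with about $\sqrt N$ parameters \cite{VYS}, but such a network may be useless on new data. Yu, Gao, Zhang and Miao \cite{YGZM} asked how many samples make a memorization network generalize. They attach to each distribution $\D$ with separated classes its \emph{memorization parameter complexity} $N_\D$, the number of parameters needed to memorize its i.i.d.\ datasets of all sizes. For error $\epsilon$ and failure probability $\delta$, their main result \cite[Theorems 1.3, 6.1 and 6.5]{YGZM} consists of the bounds
\begin{equation}\label{eq-old}
\Omega\Big(\frac{N_\D^2}{\ln^2N_\D}(1-2\epsilon-\delta)\Big)
\qquad\text{and}\qquad
O\Big(\frac{N_\D^2}{\epsilon^2}\ln\frac{N_\D}{\epsilon^2\delta}\Big).
\end{equation}
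The first applies to all memorization algorithms, and the second to those with at most $N_\D$ parameters.

General learning theory narrows this gap. Networks with $W$ parameters have VC dimension $\Theta(W^2)$ \cite{GJ,BMM}. So for $N_\D\le W$, unrestricted learners need $\Theta((W^2+\ln(1/\delta))/\epsilon)$ samples \cite{EHKV,Hanneke}, and memorization networks with $W$ parameters lose at most a factor $\ln(1/\epsilon)$ \cite{BEHW}. These results do not say whether any loss occurs, how large it is, or how many extra parameters would prevent it. This paper answers the three questions.

First, as a baseline, we give the sample complexity of general memorization algorithms, including its dependence on the dimension $n$ and on the distance $c$ between the classes. Let $P(n,c)$ be the largest number of points in $[0,1]^n$ with pairwise distances at least $c$.

\begin{theorem}[Informal. Refer to Section \ref{sec-gen}]\label{th-i1}
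For distributions with $N_\D\le W$, the best memorization algorithm has sample complexity
$\Theta\big((\min\{W^2,P(n,c)\}+\ln(1/\delta))/\epsilon\big)$.
\end{theorem}

Second, we find the sample complexity for memorization networks of nearly minimum size. This is our main result. As in \eqref{eq-old}, the bound concerns the worst case over $c$.

\begin{theorem}[Informal. Refer to Section \ref{sec-small}]\label{th-i2}
Let $n\ge2$ and $1\le\lambda<\min\{n,3\}$. For distributions with $N_\D\le W$, \textbf{every} memorization algorithm with at most $\lambda N_\D$ parameters has sample complexity
\[
\Theta\Big(\frac{W^2+W\ln(1/\epsilon)+\ln(1/\delta)}{\epsilon}\Big).
\]
The lower bound holds for all learning algorithms with at most $\lambda W$ parameters.
\end{theorem}

The case $\lambda=1$ replaces \eqref{eq-old} by one formula that is tight in $W$, $\epsilon$ and $\delta$ together. Minimum-size memorization networks are therefore optimal for $\epsilon\ge e^{-W}$. As $\epsilon\to0$ they fall behind by an unbounded factor, however they are selected and however much computation is spent.

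Finally, we show that a slightly larger network removes the loss.

\begin{theorem}[Informal. Refer to Section \ref{sec-three}]\label{th-i3}
Some memorization algorithm with $O(N_\D)$ parameters has sample complexity $O((W^2+\ln(1/\delta))/\epsilon)$ for distributions with $N_\D\le W$. For networks on arbitrary acyclic graphs, it uses at most $3N_\D+O(1)$ parameters.
\end{theorem}

\begin{remark}
The main new argument is the lower bound of Theorem \ref{th-i2}. Its upper bound and Theorem \ref{th-i1} combine standard techniques. The probabilistic part of Theorem \ref{th-i3} is a theorem of Rawal and Zhivotovskiy \cite{RZ}.
\end{remark}

\textbf{Main Contributions}.
\begin{itemize}
\item We close the gap in \eqref{eq-old} up to constant factors for both classes of algorithms considered in \cite{YGZM}, and show that the two answers differ.
\item We prove that every learner with at most $\lambda W$ parameters, $\lambda<3$, needs $\Omega(W\ln(1/\epsilon)/\epsilon)$ samples, already in dimension three.
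\item We identify three as the exact over-parameterization ratio at which networks on acyclic graphs reach the optimal sample complexity.
\end{itemize}

\section{Related work}

\textbf{Memorization}.
Arbitrary sets of $N$ points require $\Omega(N)$ parameters \cite{Sontag}, and so do sets with exponentially small separation \cite{Siegel}. For well-separated points, sublinear constructions appear in \cite{Park,VYS}. The roles of width and depth are studied in \cite{YSJ,YY}. These works concern the training set only. Our starting point is \cite{YGZM}, which studies the test error of memorization networks.

\textbf{Optimal PAC Learning}.
Building on Simon \cite{Simon}, Hanneke \cite{Hanneke} matched the lower bound of \cite{EHKV} by a majority vote of many consistent classifiers. Three voters suffice in expectation \cite{AHLZ} and also with high probability \cite{RZ}. Theorem \ref{th-i2} is a converse for neural networks: no learning method, based on voting or not, attains the optimal rate with a size ratio below three.

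\textbf{Proper Learning}.
The closest lower bounds are those of Bousquet, Hanneke, Moran and Zhivotovskiy \cite{BHMZ}, who extend an argument of \cite{DS}. They treat learners whose output must lie in the target class itself. Their general lower bound contains a term of order at most $\ln(1/\epsilon)/\epsilon$, controlled by a Helly-type number. They also give specially designed classes for which this term is multiplied by the VC dimension. For halfspaces, in contrast, they show that properness costs nothing. We borrow their idea of hiding an unsampled region. To our knowledge, the tight order for ReLU networks was not known, nor was a lower bound that persists when the learner is given a larger network.

\section{Notation}

The letter $C$ denotes absolute constants, which may change from line to line. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless a subscript shows otherwise. Throughout, $0<\epsilon\le1/8$ and $0<\delta\le1/100$. We write $[M]=\{1,\dots,M\}$.

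\subsection{Neural network}

Hidden neurons use $\sigma(t)=\max\{t,0\}$, and the single output neuron is affine. We consider two standard models.
\begin{itemize}
\item In the \emph{layered model} of \cite{YGZM}, a network $\F$ has fully connected layers of widths $n_0=n,n_1,\dots,n_L$, $n_{L+1}=1$. All weights and biases are counted: $\para(\F)=\sum_{i=0}^L(n_i+1)n_{i+1}$.\footnote{The formula displayed in \cite{YGZM} exceeds this count by $n-1$. The difference does not affect Theorems \ref{th-gen}, \ref{th-up}, \ref{th-low} and \ref{th-three}.}
\item In the \emph{graph model}, as in \cite{BHLM}, the neurons form any directed acyclic graph, and $\para(\F)$ is the number of nonzero weights and biases.
\end{itemize}
A statement that does not name a model holds in each of them. A layered network is also a graph network with no more parameters. So we may prove constructions in the layered model and impossibility results in the graph model.

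\subsection{Data distribution}

For $0<c\le\sqrt n$, let $\D(n,c)$ be the family of distributions on $[0,1]^n\times\{-1,1\}$ whose two classes have supports at Euclidean distance at least $c$. Put $\sgn(t)=1$ for $t>0$ and $\sgn(t)=-1$ otherwise. The \emph{error set} of $\F$ is $\{(x,y):\sgn\F(x)\ne y\}$, and its probability under $\D$ is $\err_\D(\F)$. A dataset $\D_{tr}\sim\D^N$ is a sequence of $N$ independent samples.

\subsection{Memorization neural network}

A \emph{memorization network} of $\D_{tr}$ is a network whose error set avoids $\D_{tr}$. A \emph{learning algorithm} is a measurable, possibly randomized, map from datasets to networks. It is a \emph{memorization algorithm} if it returns a memorization network whenever no point carries both labels.

\begin{definition}[\cite{YGZM}]
For $\D\in\D(n,c)$, let $N_\D$ be the least integer such that, for every $N$, the dataset $\D_{tr}\sim\D^N$ almost surely has a memorization network with at most $N_\D$ parameters.
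\end{definition}

We write $\D_W(n,c)=\{\D\in\D(n,c):N_\D\le W\}$ and $\D_W(n)=\bigcup_{c>0}\D_W(n,c)$.

\begin{definition}
The \emph{sample complexity} of an algorithm $\Alg$ on a family of distributions is the least $N_0$ such that
$\Prob_{\D_{tr}\sim\D^N}(\err_\D(\Alg(\D_{tr}))>\epsilon)\le\delta$
for all $N\ge N_0$ and all $\D$ in the family. The algorithm has \emph{budget} $w$ on the family if $\para(\Alg(\D_{tr}))\le w$ almost surely, for all $N$ and all $\D$ in the family.
\end{definition}

\section{Sample complexity for general memorization algorithms}\label{sec-gen}

In this section, the size of the output network is unrestricted.

\begin{theorem}\label{th-gen}
Let $n\ge1$, $0<c\le\sqrt n$ and $W\ge Cn$. The smallest sample complexity of a memorization algorithm on $\D_W(n,c)$ is
\[
\Theta\Big(\frac{\min\{W^2,P(n,c)\}+\ln(1/\delta)}{\epsilon}\Big).
\]
The lower bound holds for all learning algorithms.
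\end{theorem}

\textbf{Proof Idea.}
\textit{We hash most points of a packing to distinct positions of a Boolean table, and read the table by bit extraction. This shatters $\Omega(\min\{W^2,P(n,c)\})$ separated points with $W$ parameters. The upper bound is attained by the nearest neighbor rule or by the algorithm of Section \ref{sec-three}. See Appendix \ref{app-gen}.}

\section{Sample complexity for memorization with few parameters}\label{sec-small}

We now limit the number of parameters of the output. We prove an upper bound for all small memorization networks, and then a matching lower bound.

\subsection{Upper bound}

\begin{theorem}\label{th-up}
Let $W\ge n$, $\D\in\D(n,c)$ and $N\ge C(W^2+W\ln(1/\epsilon)+\ln(1/\delta))/\epsilon$. With probability at least $1-\delta$ over $\D_{tr}\sim\D^N$, every memorization network of $\D_{tr}$ with at most $W$ parameters has error at most $\epsilon$.
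\end{theorem}

\textbf{Proof Idea.}
\textit{These networks label $N$ points in at most $2^{O(W^2)}N^W$ ways. We use this count directly, since passing through the VC dimension would raise the exponent of $N$ to order $W^2$. See Appendix \ref{app-up}.}

\subsection{Lower bound}

\begin{theorem}\label{th-low}
Let $n\ge2$ and $1\le\lambda<\min\{n,3\}$. There is a constant $C_\lambda$, depending only on $\lambda$, such that for $W\ge C_\lambda n$ every learning algorithm with budget $\lambda W$ on $\D_W(n)$ has sample complexity
\[
\Omega_\lambda\Big(\frac{W^2+W\ln(1/\epsilon)+\ln(1/\delta)}{\epsilon}\Big)
\]
on $\D_W(n)$.
\end{theorem}

\textbf{Proof Idea.}
\textit{Take $n\ge3$. We build a distribution on $\R^3$ with $M\approx1/\epsilon$ disjoint events, called holes. For each hole, one linear feature classifies everything outside that hole. Yet even two linear features always leave error $\Omega(1/M)$. We place $s$ tiny copies of this distribution at points with algebraically independent coordinates. Evaluating one feature on a copy requires storing one real number, so slightly more than $s$ parameters classify everything outside a chosen set of holes. A network with much smaller error on a copy must use three features there, and its parameters then determine all three coordinates of the position of the copy. Doing so on almost all copies takes almost $3s$ parameters. Finally, we group the copies into $\Theta(W)$ blocks and delete a random hole from each block. A small network can succeed only by placing its errors in the deleted holes, and finding these is a coupon collector problem. See Appendix \ref{app-low}.}

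\medskip
Applying Theorem \ref{th-up} with $\lfloor\lambda W\rfloor$ in place of $W$, we obtain the exact sample complexity.

\begin{corollary}\label{cor-exact}
Let $n\ge2$, $1\le\lambda<\min\{n,3\}$ and $W\ge C_\lambda n$. Every memorization algorithm that almost surely uses at most $\lambda N_\D$ parameters on each $\D\in\D_W(n)$ has sample complexity
$\Theta_\lambda\big((W^2+W\ln(1/\epsilon)+\ln(1/\delta))/\epsilon\big)$ on $\D_W(n)$.
\end{corollary}

\begin{remark}
The term $W\ln(1/\epsilon)$ dominates only for $\epsilon<e^{-W}$, because $\D_W(n)$ contains very deep targets. However, we prove the bound $\Omega_\lambda(W\ln(1/\epsilon)/\epsilon)$ for all $\epsilon\le W^{-3}$, using targets with one architecture of depth $O(\ln W)$. Such an architecture has VC dimension $O(W\ln^2W)$ \cite{BHLM}. For its targets, a budget of $\lambda W$ is thus suboptimal as soon as $\ln(1/\epsilon)\gg\ln^2W$, with $\delta$ fixed.
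\end{remark}

The distributions in this proof have a very small separation $c$. In the layered model, the extra term also occurs with constant separation.

\begin{proposition}\label{prop-sep}
In the layered model, let $n\ge C$ and $\epsilon\le n^{-3}$. Every learning algorithm with budget $2n+4$ on $\D_{n+8}(n,1/4)$ has sample complexity $\Omega(n\ln(1/\epsilon)/\epsilon)$ on this family.
\end{proposition}

The proof is in Appendix \ref{app-sep}.

\section{Optimal memorization algorithm with threefold over-parameterization}\label{sec-three}

The preceding section rules out every ratio below three. We now give an algorithm that attains the optimal sample complexity with a constant ratio.

\begin{theorem}\label{th-three}
There is a memorization algorithm $\Alg$, depending on none of $\D,W,c,\epsilon,\delta$, with the following properties.

(1) For each $\D\in\D(n,c)$, its output almost surely has at most $3N_\D+C$ parameters in the graph model, and at most $60N_\D+C$ in the layered model.

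(2) For all $W\ge n$, its sample complexity on $\D_W(n)$ is $O((W^2+\ln(1/\delta))/\epsilon)$.
\end{theorem}

\textbf{Proof Idea.}
\textit{Split the dataset into three parts, memorize each union of two parts with a smallest network, and output the median. Every training point is memorized by two of the networks, and hence by the median. The error is bounded by the moment inequality of \cite{RZ}. In the layered model, the three computations must be interleaved so that unrelated wide layers are never adjacent. See Appendix \ref{app-three}.}

\begin{remark}
Fix $n\ge3$. Let $\lambda^*$ be the infimum of the ratios $\lambda\ge1$ for which budget $\lambda W$ permits sample complexity $O_\lambda((W^2+\ln(1/\delta))/\epsilon)$ on $\D_W(n)$ for all large $W$. Theorems \ref{th-low} and \ref{th-three} give $\lambda^*=3$ in the graph model and $3\le\lambda^*\le60$ in the layered model.
\end{remark}

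\section{Conclusion}

We have determined the sample complexity of memorization networks up to constant factors, with and without a limit on their size. Networks of nearly minimum size need an additional $\Theta(W\ln(1/\epsilon)/\epsilon)$ samples, and a constant over-parameterization ratio removes this term. This benefit of over-parameterization is statistical: it is present even for algorithms with unlimited running time.

\textbf{Limitation and future work}.
We know $\lambda^*$ exactly only in the graph model with $n\ge3$. In that model with $n=2$ it lies between two and three, and Theorem \ref{th-low} does not cover $n=1$. We have not determined how the bound of Corollary \ref{cor-exact} varies with $c$. The algorithm of Theorem \ref{th-three} computes smallest memorization networks and is not efficient. The conjecture of \cite{YGZM} on efficient memorization algorithms is not addressed here.

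\begin{thebibliography}{99}
\bibitem{AHLZ} I. Aden-Ali, M. M. H{\o}gsgaard, K. G. Larsen, N. Zhivotovskiy. Majority-of-three: the simplest optimal learner? COLT, 2024.
\bibitem{BHLM} P. Bartlett, N. Harvey, C. Liaw, A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR 20, 2019.
\bibitem{BMM} P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. Neural Computation 10, 1998.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. J. ACM 36, 1989.
\bibitem{BHMZ} O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.
\bibitem{DS} A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.
\bibitem{EHKV} A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. Information and Computation 82, 1989.
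\bibitem{GJ} P. Goldberg, M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. Machine Learning 18, 1995.
\bibitem{Hanneke} S. Hanneke. The optimal sample complexity of PAC learning. JMLR 17, 2016.
\bibitem{Park} S. Park, J. Lee, C. Yun, J. Shin. Provable memorization via deep neural networks using sub-linear parameters. COLT, 2021.
\bibitem{RZ} D. Rawal, N. Zhivotovskiy. Majority-of-three is optimal. arXiv:2606.13614, 2026.
\bibitem{Siegel} J. W. Siegel. Sharp lower bounds on interpolation by deep ReLU neural networks at irregularly spaced data. arXiv:2302.00834, 2023.
\bibitem{Simon} H. U. Simon. An almost optimal PAC algorithm. COLT, 2015.
\bibitem{Sontag} E. D. Sontag. Shattering all sets of $k$ points in ``general position'' requires $(k-1)/2$ parameters. Neural Computation 9, 1997.
\bibitem{VYS} G. Vardi, G. Yehudai, O. Shamir. On the optimal memorization power of ReLU neural networks. ICLR, 2022.
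\bibitem{YY} X. Yang, Y. Yang. Memorization capacity of deep ReLU neural networks characterized by width and depth. arXiv:2603.09589, 2026.
\bibitem{YGZM} L. Yu, X.-S. Gao, L. Zhang, Y. Miao. Generalizability of memorization neural networks. NeurIPS, 2024. arXiv:2411.00372.
\bibitem{YSJ} C. Yun, S. Sra, A. Jadbabaie. Small ReLU networks are powerful memorizers: a tight analysis of memorization capacity. NeurIPS, 2019.
\end{thebibliography}

\appendix

\section{Some basic lemmas}

\subsection{Networks with a given number of parameters}

The first lemma is the standard argument of \cite{GJ}.

\begin{lemma}\label{lem-arch}
Fix $n$ and $W$.

(1) There are at most $((n+W+1)(W+1))^W$ architectures, each with a parameter vector $\theta\in\R^W$, such that every network with at most $W$ parameters computes a function $\F_\theta$ of one of them.

(2) Each architecture has a list of at most $(W+1)2^W$ \emph{test functions} $h(x,\theta)$. They are affine in $x$, with coefficients in $\mathbb Z[\theta]$ of degree at most $W+1$. The label $\sgn\F_\theta(x)$ is a fixed Boolean function of the values $\sgn h(x,\theta)$.

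(3) If $W\ge n$, networks with at most $W$ parameters label any $N$ points in at most $(2^{CW}N)^W$ ways. Their error sets have VC dimension $O(W^2)$.
\end{lemma}

\begin{proof}
(1) At most $W$ hidden neurons have a nonzero outgoing weight. Discard the others, add idle neurons to have exactly $W$, and number them in topological order. A parameter is located by its source (an input, a hidden neuron or the constant $1$) and its target (a hidden neuron or the output). An architecture is a choice of $W$ locations compatible with this order.

(2) For each of the $2^W$ activation patterns, replace every $\sigma$ by the identity or by zero accordingly, and list the resulting pre-activations of the $W+1$ neurons. Their signs determine the true activation pattern one neuron at a time, and then the label.

(3) By Warren's theorem in the form given in \cite{GJ}, $q\ge W$ polynomials of degree at most $\Delta$ in $W$ variables have at most $(8e\Delta q/W)^W$ sign vectors. Take $q=N(W+1)2^W$ and $\Delta=W+1$, and multiply by the number of architectures, which is at most $(6W^2)^W$. Finally, $2^N\le(2^{CW}N)^W$ forces $N=O(W^2)$.
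\end{proof}

\subsection{Operations of layered networks}

Our networks keep a constant number of real values, called \emph{registers}. These are bounded on the inputs under consideration, so each can pass through a layer as $\sigma(t+B)-B$ with $B$ large. Consecutive operations are separated by a layer that holds only the registers, so their costs add. Part (d) below uses two wide layers as in \cite{YSJ}; its leading constant $1$ is essential for us. Part (e) is bit extraction \cite{BMM}.

\begin{lemma}\label{lem-ops}
Let $q,s\ge2$ be integers, and let $u\in\{0,\dots,q-1\}$ and $l\in\{0,\dots,s-1\}$ be registers. A layered network can compute:

(a) $\lfloor t\rfloor$, for a register $t\in(0,s)$ that stays at distance at least some $\eta>0$ from the integers, with $O(\ln s)$ parameters;

(b) any function of $u$, with $O(q)$ parameters;

(c) $f_u$, for given affine functions $f_0,\dots,f_{q-1}$ of the registers, with $O(q)$ parameters;

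(d) any real function $T(l)$, with $s+O(\sqrt s)$ parameters;

(e) any $\{0,1\}$-valued function $T(l)$, with $O(\sqrt s)$ parameters.

The depth is $O(1)$ in (b) and (c), and $O(\ln s)$ in (a) and (d).
\end{lemma}

\begin{proof}
(a) For $j=\lceil\log_2s\rceil-1,\dots,0$, subtract $2^j$ from $t$ if $t>2^j$. The indicator of this condition equals $(\sigma(t-2^j)-\sigma(t-2^j-\eta))/\eta$. What remains is the fractional part of $t$.

(b) Every function of $u$ is an affine combination of the neurons $\sigma(u-j)$, $0\le j<q$.

(c) Put $f_{-1}=0$. For large $B$, one layer of $q$ neurons gives
\begin{equation}\label{eq-switch}
\sum_{j=0}^{q-1}\sigma\big(f_j-f_{j-1}+B(u-j+\tfrac12)\big)=f_u+\tfrac B2(u+1)^2,
\end{equation}
since exactly the neurons with $j\le u$ are active. Store the sum in a register and subtract the last term using (b).

(d) Let $q=\lceil\sqrt s\rceil$ and extend $T$ by zero. Write $l=ql_1+l_2$, where $l_1=\lfloor(l+\frac12)/q\rfloor$ is computed by (a). Form a layer with the neurons $\sigma(l_1-j)$, $0\le j<q$. As in (b), each $f_j=T(ql_1+j)$ is an affine function of this layer. Apply \eqref{eq-switch} with $u=l_2$ in the next layer. The connection between these two layers costs $(q+O(1))^2=s+O(\sqrt s)$, and everything else costs $O(q)$.

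(e) With the same $q,l_1,l_2$, use (b) to compute $t=\sum_{j<q}T(ql_1+j)2^{-j-1}+2^{-q-1}$. For $j=0,\dots,q-1$, compute $\beta=\lfloor2t\rfloor$, replace $t$ by $2t-\beta$, and add $\sigma(\beta-|l_2-j|)$ to the output. In these steps $2t\in(0,2)$ takes finitely many values, none an integer. By (a), each step costs $O(1)$.
\end{proof}

\section{Proof of Theorem \ref{th-gen}}\label{app-gen}

\begin{proof}
Write $P=P(n,c)$, and note that $P\ge2$.

\textbf{Part One, lower bound.}
Let $K=\min\{P,\lfloor\kappa W^2\rfloor\}$ for a small absolute constant $\kappa$. We take the constant in $W\ge Cn$ large enough that $K\ge2$. Choose $K$ points of the cube with pairwise distances at least $c'=\max\{c,1/K\}$. They come from a packing if $c\ge1/K$, and from an edge of the cube otherwise.

We use a random projection, as in \cite{Park,VYS}, and reduce it modulo one to obtain a hash function. Let $s=16K$, let $v$ be uniform in $[0,\sqrt n/c']^n$, and let $v_0$ be uniform in $[0,1]$. Put $l(x)=\lfloor s\{\langle v,x\rangle+v_0\}\rfloor$, where braces denote the fractional part. Almost surely, neither floor is taken at an integer on our points.

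Two of the points $x,x'$ differ by at least $c'/\sqrt n$ in some coordinate. Hence $\langle v,x-x'\rangle$ has an independent summand that is uniform on an interval of length at least $1$, and its density modulo one is at most $2$. It follows that $\Prob(l(x)=l(x'))\le4/s$. So some choice of $v,v_0$ has at most $(K-1)/8$ colliding pairs. Deleting one point from each pair leaves $K'\ge\max\{2,K/2\}$ points on which $l$ is injective.

By Lemma \ref{lem-ops}(a) and (e), every labeling of these points is computed with $n+O(\ln(nK)+\sqrt K)$ parameters. This is at most $W$ when $\kappa$ is small and $W\ge Cn$. So every distribution on these points, with any labeling, lies in $\D_W(n,c)$. By \cite{BEHW,EHKV}, learning all labelings of $K'\ge2$ points under all distributions requires $\Omega((K'+\ln(1/\delta))/\epsilon)$ samples for $\epsilon\le1/8$ and $\delta\le1/100$.

\textbf{Part Two, upper bound.}
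If $W^2\le P$, use Theorem \ref{th-three}, whose proof does not depend on the present theorem. Otherwise, use the nearest neighbor network
\[
\F(x)=\max_{y_i=1}\big(2\langle x,x_i\rangle-\|x_i\|^2\big)-\max_{y_i=-1}\big(2\langle x,x_i\rangle-\|x_i\|^2\big),
\]
or a constant if only one label occurs. It memorizes $\D_{tr}$, and it is correct at every point of the support whose distance from $\D_{tr}$ is less than $c$.

Let $\mu_j$ be the mass of the points at distance at least $c$ from $x_1,\dots,x_j$. Then $\mu_j$ is nonincreasing and $\err_\D(\F)\le\mu_N$. Let $I_j$ indicate that $x_j$ is at distance at least $c$ from all earlier samples, so $\sum_jI_j\le P$. Given the earlier samples, $e^{-I_j}$ has mean $1-(1-1/e)\mu_{j-1}\le e^{-\mu_{j-1}/2}$. Hence $\E\exp\sum_j(\mu_{j-1}/2-I_j)\le1$, which gives $\E e^{N\mu_N/2}\le e^P$. Therefore $\Prob(\mu_N>\epsilon)\le\delta$ for $N\ge2(P+\ln(1/\delta))/\epsilon$.
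\end{proof}

\section{Proof of Theorem \ref{th-up}}\label{app-up}

\begin{proof}
We use the following bound from \cite{BEHW}. Suppose a family of sets cuts out at most $\Pi$ subsets of any $2N$ points, and $N\ge8/\epsilon$. Then the probability that some member of mass greater than $\epsilon$ avoids $N$ i.i.d.\ samples is at most $2\Pi\,2^{-\epsilon N/2}$.

Apply this to the error sets. By Lemma \ref{lem-arch}(3), it suffices that
\[
\epsilon N/2\ge CW^2+W\log_2(2N)+\log_2(2/\delta).
\]
Since $\log_2t\le t$, we have $W\log_2(2N)\le\epsilon N/4+W\log_2(8W/\epsilon)$. The required inequality now follows from the assumption on $N$.
\end{proof}

\section{Proof of Theorem \ref{th-low}}\label{app-low}

Let $m=\min\{n,3\}$. We construct a base distribution in $\R^m$, place many copies of it in the cube, and then hide some of its holes.

\subsection{The base distribution}

\begin{lemma}\label{lem-base}
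For $m\in\{2,3\}$ there is a network $g:\R\to\R$ with the following property. For every integer $M\ge2$, there is a random triple $(r,\xi,y)\in\{0,\dots,5\}\times\R^m\times\{-1,1\}$ such that:

(G1) The vector $\xi$ is bounded and lies in any given affine hyperplane with probability $0$. Two points of the support with the same $r$ and different labels satisfy $\|\xi-\xi'\|\ge1$.

(G2) There are disjoint events $E_1,\dots,E_M$ determined by $(r,\xi,y)$, of equal probability at most $1/(2M)$. There are vectors $\ell_j\in\R^m$ and numbers $\beta_{j,r}$ such that $y=\sgn g(\beta_{j,r}\langle\ell_j,\xi\rangle)$ outside $E_j$.

(G3) Let $v\ne0$, and let $f$ be a measurable classifier with $f(r,\xi+tv)=f(r,\xi)$ for all $r,\xi$ and $t\in\R$. Then $\Prob(f(r,\xi)\ne y)\ge1/(3000M)$.
\end{lemma}

In both constructions, $r$ and $y$ are independent and uniform.

\begin{proof}[Proof for $m=2$]
Let $\xi$ be uniform in the unit disc if $y=1$, and uniform on the circle of radius $2M$ if $y=-1$. Property (G1) is clear.

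Let $g(t)=2-|t|$, $\beta_{j,r}=1$, $\ell_j=(\cos(\pi j/M),\sin(\pi j/M))$ and $E_j=\{y=-1,\ |\langle\ell_j,\xi\rangle|<2\}$. On $E_j$, the angle between $\xi$ and the line $\ell_j^\perp$ is less than $\arcsin(1/M)\le\pi/(2M)$. So the $E_j$ are disjoint subsets of $\{y=-1\}$ of equal probability, and (G2) holds.

In (G3), $f$ depends only on $r$ and on the coordinate $t$ of $\xi$ orthogonal to $v$. Given the two labels, $t$ has densities $\frac2\pi\sqrt{1-t^2}$ and $1/(\pi\sqrt{4M^2-t^2})$. Both are at least $1/(2\pi M)$ on $[-1/2,1/2]$, so the error is at least $1/(4\pi M)$.
\end{proof}

\begin{proof}[Proof for $m=3$]
\textbf{Part One, construction.}
Let $R=100^{2M+1}$ and
\[
Z=\ln(10R^2)=(4M+\tfrac52)\ln100\le25M.
\]
Identify the six values of $r$ with the pairs $(b,\nu)\in\{1,2,3\}\times\{-1,1\}$, and let $a<a'$ be the two indices other than $b$. Take three variables, independent of each other and of $(r,y)$: $t$ uniform in $[0,1]$, $\zeta$ uniform in $[0,1/R]$, and $\omega$ with density $1/(Z\omega)$ on $[1/R,10R]$. Define
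\[
(\xi_a,\ \xi_b,\ \xi_{a'})=
\begin{cases}
(\omega-5/R,\ \ \nu(3+t),\ \ -\zeta)&\text{if }y=1,\\
(\zeta,\ \ \nu t,\ \ 5/R-\omega)&\text{if }y=-1.
\end{cases}
\]
Given $(r,y)$, the vector $\xi$ is bounded and has a density. Also $|\xi_b|\in[3,4]$ if $y=1$, and $|\xi_b|\le1$ if $y=-1$. This proves (G1).

\textbf{Part Two, proof of (G2).}
Let $\ell_j=(1,100^j,100^{2j})$, $\beta_{j,r}=1/(\ell_j)_b$ and $g(\tau)=\min\{|\tau|-2,\ \tau+6\}$. All ratios of coordinates of $\ell_j$ lie in $[100/R,R/100]$. Put $\rho_j=100^{j(a-b)}$ if $y=1$, and $\rho_j=100^{j(a'-b)}$ if $y=-1$. Then
\[
\tau:=\beta_{j,r}\langle\ell_j,\xi\rangle=\xi_b+y(\rho_j\omega-\Delta)\qquad\text{with }0\le\Delta\le0.06,
\]
where $\Delta$ collects the contributions of $5/R$ and $\zeta$.

Let $E_j=\{0.1<\rho_j\omega<10\}$. Given $(r,y)$, we have $\rho_j=100^{je}$ for a fixed nonzero integer $e$, so these events are disjoint. The interval $(0.1/\rho_j,10/\rho_j)$ lies within the range of $\omega$. So each $E_j$ has probability exactly $(\ln100)/Z\le1/(4M)$.

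Outside $E_j$ there are two cases.
\begin{itemize}
\item If $\rho_j\omega\le0.1$, then $|\tau-\xi_b|\le0.1$. So $2.9\le|\tau|\le4.1$ for $y=1$, and $|\tau|\le1.1$ for $y=-1$.
\item If $\rho_j\omega\ge10$, then $\tau>5$ for $y=1$, and $\tau<-8$ for $y=-1$.
\end{itemize}
In both cases $\sgn g(\tau)=y$.

\textbf{Part Three, choice of $r$ for a direction $v$.}
We claim that, after rescaling $v$, there is a pair $(b,\nu)$ with
\begin{equation}\label{eq-v}
v_b=\nu,\qquad v_a,\ v_{a'}\in[-1/R,R].
\end{equation}
Replacing $v$ by $-v$ if necessary, assume that two of its coordinates are nonnegative. Let $v_+$ and $v_-$ be its largest and smallest coordinates. If $v_-\ge-v_+/R$, then $v_+>0$. Divide by $v_+$, let $b$ be its index and take $\nu=1$. The other coordinates then lie in $[-1/R,1]$. Otherwise divide by $|v_-|$, let $b$ be its index and take $\nu=-1$. The other coordinates then lie in $[0,R]$. This proves the claim.

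\textbf{Part Four, proof of (G3).}
Condition on the value $r=(b,\nu)$ from \eqref{eq-v}. The linear map
\[
\phi(\xi)=(\xi_a-\nu v_a\xi_b,\ \ \nu v_{a'}\xi_b-\xi_{a'})
\]
has kernel $\R v$, so $f$ is a function of $\phi(\xi)$. Let $(t',\zeta',\omega')$ be an independent copy of $(t,\zeta,\omega)$. Given $y=1$ and $y=-1$, the vector $\phi(\xi)$ has respectively the laws of
\begin{align*}
X_+&=\big(\omega-5/R-v_a(3+t),\ \ \zeta+v_{a'}(3+t)\big),\\
X_-&=\big(\zeta'-v_at',\ \ \omega'-5/R+v_{a'}t'\big).
\end{align*}
Let $Q$ be the law of $\big(\zeta'-v_at',\ \zeta+v_{a'}(3+t)\big)$. We show that the laws of $X_+$ and $X_-$ are both at least $Q/(10Z)$.

Replacing $\omega$ in $X_+$ by
\[
\omega^*=5/R+\zeta'+v_a(3+t-t')
\]
gives a vector with law $Q$. Put $\mu=\max\{1/R,v_a\}\le R$. By \eqref{eq-v} and $2\le3+t-t'\le4$, we have $\omega^*\in[1/R,10\mu]$. Given $(t,\zeta)$, the variable $\omega^*$ has an independent summand, $\zeta'$ or $-v_at'$, that is uniform on an interval of length $\mu$. So its conditional density is at most $1/\mu$. The density of $\omega$ is at least $1/(10Z\mu)$ throughout $[1/R,10\mu]$. Thus the conditional law of $\omega$ is at least $1/(10Z)$ times that of $\omega^*$. Integrating over $(t,\zeta)$ proves the assertion for $X_+$.

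For $X_-$, condition on $(t',\zeta')$ and replace $\omega'$ by $5/R+\zeta+v_{a'}(3+t-t')$. This again gives the law $Q$, and the same estimates apply with $\mu=\max\{1/R,v_{a'}\}$.

Hence the conditional error of $f$ is at least
\[
\frac12\cdot\frac{Q(f=-1)+Q(f=1)}{10Z}=\frac1{20Z}.
\]
The chosen $r$ has probability $1/6$, so the error is at least $1/(120Z)\ge1/(3000M)$.
\end{proof}

\subsection{Construct the distribution}

Let $d$ and $k\ge\max\{n,d\}$ be positive integers, and put $s=kd$. We use $s$ \emph{sites} $l=0,\dots,s-1$, grouped into $k$ \emph{blocks} $i=\lfloor l/d\rfloor$. Choose $\alpha_0,\dots,\alpha_{s-1}\in(1/3,2/3)^m$ whose $ms$ coordinates are algebraically independent over $\Q$. Almost every choice has this property. Let $\gamma>0$ be so small that $\alpha_l+\gamma\xi\in[1/4,3/4]^m$ always holds.

The distribution $\D^\gamma$ is defined as follows. Draw a uniform site $l$ and an independent triple $(r,\xi,y)$ from Lemma \ref{lem-base}. Output $(x,y)$, where
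\begin{equation}\label{eq-x}
(x_1,\dots,x_m)=\frac{ze_1+p}{6s},\qquad z=6l+r,\qquad p=\alpha_l+\gamma\xi,
\end{equation}
$e_1$ is the first unit vector, and the other coordinates of $x$ are zero. Then $x\in[0,1]^n$, and $x$ determines $(l,r,\xi)$. Points with different $z$ are at distance at least $1/(12s)$. With (G1), this shows that $\D^\gamma\in\D(n,c)$ for some $c>0$.

The \emph{hole} $E_{i,j}$ is the event that the block is $i$ and $E_j$ occurs. The holes are disjoint and have equal probability at most $1/(2kM)$. For $J=(J_i)\in[M]^k$, let $\D^\gamma_J$ be $\D^\gamma$ conditioned on the complement of $\bigcup_iE_{i,J_i}$.

\subsection{One parameter per site suffices outside the holes}

\begin{lemma}\label{lem-teacher}
There is an absolute constant $C_0$ such that, for every $J$, some layered network with at most $(d+C_0)k$ parameters and depth $O(\ln s)$ has error zero on $\D^\gamma_J$.
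\end{lemma}

\begin{proof}
The first layer copies $x_1,\dots,x_m$, at cost $m(n+1)$. By Lemma \ref{lem-ops}(a), with $O(\ln s)$ parameters we compute
\[
z=\lfloor6sx_1\rfloor,\qquad l=\lfloor(z+\tfrac12)/6\rfloor,\qquad i=\lfloor(l+\tfrac12)/d\rfloor.
\]
These give $r$ and $p$ by affine operations. By Lemma \ref{lem-ops}(d), the number $T(l)=\langle\ell_{J_i},\alpha_l\rangle$ costs $s+O(\sqrt s)$ parameters. For each of the $6k$ values of $u=6i+r$, the quantity
\[
\beta_{J_i,r}\langle\ell_{J_i},\xi\rangle=\beta_{J_i,r}\big(\langle\ell_{J_i},p\rangle-T(l)\big)/\gamma
\]
is an affine function of the registers $p$ and $T(l)$. Lemma \ref{lem-ops}(c) computes it with $O(k)$ parameters. Finally, apply $g$. By (G2), the label is correct outside the holes $E_{i,J_i}$. Since $n\le k$ and $\sqrt s\le k$, the total cost is $kd+O(k)$.
\end{proof}

\subsection{Classifying the holes takes $m$ parameters per site}

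The next lemma counts dimensions, in the spirit of Sontag's lower bound for generic datasets \cite{Sontag}.

\begin{lemma}\label{lem-dim}
Fix $n,M,d,k$, the points $\alpha_l$, and a positive integer $w$. Then
\[
\liminf_{\gamma\to0}\ \inf_{\para(\F)\le w}\err_{\D^\gamma}(\F)\ \ge\ \Big(1-\frac{w}{ms}\Big)\frac1{3000M}.
\]
\end{lemma}

\begin{proof}
Take a sequence $\gamma\to0$ and networks whose errors converge to the left-hand side. By Lemma \ref{lem-arch}(1), after passing to a subsequence they share one architecture, with parameters $\theta=\theta(\gamma)\in\R^w$. The parameters need not stay bounded.

\textbf{Part One, the limit classifier at a site.}
Fix a test function $h$ of this architecture and a value $z=6l+r$. After the substitution \eqref{eq-x},
\[
h=\langle u,p\rangle+u_0=\langle\gamma u,\xi\rangle+(\langle u,\alpha_l\rangle+u_0),
\]
where $u_0$ and the coordinates of $u\in\R^m$ are polynomials in $\theta$ with rational coefficients.

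There are finitely many pairs $(h,z)$. Pass to a subsequence along which, for each pair, the vector $(\gamma u,\ \langle u,\alpha_l\rangle+u_0)$ is either always zero, or is nonzero and converges after normalization to a unit vector $(\bar u,\bar u_0)$. In the first case put $(\bar u,\bar u_0)=0$. In the second case, $\langle\bar u,\xi\rangle+\bar u_0\ne0$ almost surely by (G1). So in both cases $\sgn h$ converges almost surely to $\sgn(\langle\bar u,\xi\rangle+\bar u_0)$.

By Lemma \ref{lem-arch}(2), the label predicted at site $l$ converges almost surely to a classifier $f_l(r,\xi)$, which for each $r$ is a Boolean function of these limit signs. By dominated convergence, the errors of the networks converge to $\frac1s\sum_l\Prob(f_l(r,\xi)\ne y)$.

Let $I$ be the set of sites at which the vectors $\bar u$, taken over all $h$ and $r$, span $\R^m$. If $l\notin I$, some $v\ne0$ is orthogonal to all these vectors. Then $f_l$ is invariant along $v$, and its error is at least $1/(3000M)$ by (G3). It remains to prove that $m|I|\le w$.

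\textbf{Part Two, recovering the positions of the sites in $I$.}
Let $l\in I$, and choose $m$ pairs $(h,z)$ at this site whose vectors $\bar u$ are linearly independent. For each of them,
\[
\frac{u}{\|u\|}\to\frac{\bar u}{\|\bar u\|},\qquad
\frac{\langle u,\alpha_l\rangle+u_0}{\|u\|}=\gamma\Big(\frac{\bar u_0}{\|\bar u\|}+o(1)\Big)\to0.
\]
Consider the $m$ linear equations $\langle u,p\rangle+u_0=0$ in the unknown $p$, each divided by its $\|u\|$. Their matrix tends to an invertible matrix, and their residuals at $\alpha_l$ tend to zero. So they eventually have a unique solution $p_l(\theta)$, and $p_l(\theta(\gamma))\to\alpha_l$. By Cramer's rule, the coordinates of $p_l$ are fixed elements of the field $\Q(\theta_1,\dots,\theta_w)$ of rational functions.

This field has transcendence degree $w$ over $\Q$. If $m|I|>w$, there is therefore a nonzero polynomial $\Psi$ with rational coefficients such that $\Psi((p_l)_{l\in I})=0$ identically. Evaluating at $\theta(\gamma)$ and taking the limit gives $\Psi((\alpha_l)_{l\in I})=0$. This contradicts algebraic independence, so $m|I|\le w$.
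\end{proof}

\subsection{Hiding the holes}

The following coupon collector argument adapts the method of \cite{DS,BHMZ}.

\begin{lemma}\label{lem-hide}
Let $\D$ be a distribution with disjoint events $E_{i,j}$, where $i$ ranges over $k$ blocks and $j\in[M]$. Suppose that they have equal probability at most $1/(2kM)$, and that $M\ge(32k)^2$. Let $\D_J$ be $\D$ conditioned on the complement of $E_J=\bigcup_iE_{i,J_i}$.

Suppose that every network with at most $w$ parameters has error at least $\eta$ on $\D$. If $\Alg$ has budget $w$ on $\{\D_J\}$ and $N\le\frac14kM\ln M$, then for some $J$,
\[
\Prob_{\D_{tr}\sim\D_J^N}\big(\err_{\D_J}(\Alg(\D_{tr}))\ge\eta/2\big)\ge9/16.
\]
\end{lemma}

\begin{proof}
Draw $J$ uniformly from $[M]^k$, and then draw $\D_{tr}\sim\D_J^N$. Call a hole \emph{empty} if it contains no sample.

Given $J$, each hole $E_{i,j}$ with $j\ne J_i$ has the same probability $q\le1/(kM)$ under $\D_J$. It is empty with probability $(1-q)^N\ge e^{-2qN}\ge M^{-1/2}$. So the number of such empty holes in block $i$ has mean $\mu\ge\sqrt M/2\ge16k$. Its variance is at most $\mu$, because $(1-2q)^N\le(1-q)^{2N}$. By Chebyshev's inequality, it is below $\mu/2$ with probability at most $4/\mu\le1/(4k)$. Hence, with probability at least $3/4$, every block has at least $8$ empty holes.

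Condition on such a dataset and on the internal randomness of $\Alg$. Let $B$ be the error set of the output, so $\D(B)\ge\eta$. The mass $\D(E_J)$ does not depend on $J$. So all $J$ whose holes are empty give the dataset the same likelihood, and the other $J$ give it likelihood zero. Thus each $J_i$ is conditionally uniform over the empty holes of block $i$. Since the holes are disjoint, $\D(B\cap E_J)$ has conditional mean at most $\D(B)/8$. By Markov's inequality, with conditional probability at least $3/4$,
\[
\D_J(B)\ge\D(B\setminus E_J)\ge\D(B)/2\ge\eta/2.
\]
This event therefore has probability at least $9/16$ on average over $J$, and so for some $J$.
\end{proof}

\subsection{The proof of Theorem \ref{th-low}}

\begin{proof}
Theorem \ref{th-gen} with $c=W^{-2}$ gives the lower bound $\Omega((W^2+\ln(1/\delta))/\epsilon)$. If $\epsilon>W^{-3}$, then $W\ln(1/\epsilon)\le3W^2$ and we are done. Assume that $\epsilon\le W^{-3}$. We prove the lower bound $\Omega_\lambda(W\ln(1/\epsilon)/\epsilon)$.

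Since $\lambda<m$, we can fix an integer $d$, bounded in terms of $\lambda$, such that $\lambda(d+C_0)\le md-2$. Put
\[
k=\Big\lfloor\frac{W}{d+C_0}\Big\rfloor,\qquad
w=(md-1)k,\qquad
M=\Big\lfloor\frac1{3\cdot10^4\,d\,\epsilon}\Big\rfloor.
\]
For $C_\lambda$ large enough, we have $k\ge\max\{n,md\}$ and $M\ge\max\{(32k)^2,\epsilon^{-1/2}\}$. Moreover,
\[
\lambda W\le(md-2)(k+1)\le w,\qquad 1-\frac w{ms}=\frac1{md}\ge\frac1{3d}.
\]

By Lemma \ref{lem-dim}, we can fix $\gamma>0$ so that every network with at most $w$ parameters has error at least $\eta=1/(10^4dM)$ on $\D^\gamma$. Our choice of $M$ gives $\eta/2>\epsilon$. By Lemma \ref{lem-teacher}, every $\D_J^\gamma$ lies in $\D_W(n)$. So the algorithm has budget $w$ on these distributions, and Lemma \ref{lem-hide} applies. With
\[
N=\lfloor\tfrac14kM\ln M\rfloor=\Omega_\lambda\big(W\ln(1/\epsilon)/\epsilon\big)
\]
samples, its error on some $\D_J^\gamma$ exceeds $\epsilon$ with probability at least $9/16>\delta$.
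\end{proof}

\subsection{The proof of Proposition \ref{prop-sep}}\label{app-sep}

The comparison between $n+8$ and $2n+5$ parameters used here comes from the NP-hardness proof in \cite{YGZM}.

\begin{proof}
Let $k=\lfloor n/2\rfloor$ and $M=\lfloor1/(10^4\epsilon)\rfloor$. For large $n$, we have $M\ge\max\{(32k)^2,\epsilon^{-1/2}\}$. Draw $i$ uniformly from $[k]$, and draw $(\xi,y)$ from the base distribution with $m=2$. Let $o$ be the center of the cube and put
\[
x=o+(\xi_1e_{2i-1}+\xi_2e_{2i})/(4M).
\]
Positive points are within $1/(4M)$ of $o$, and negative points are at distance $1/2$ from $o$. So this defines $\D\in\D(n,1/4)$. Define $E_{i,j}$ and $\D_J$ as before.

The $k$ planes use disjoint coordinates. So for each $J$, one affine function $t(x)$ equals $\langle\ell_{J_i},\xi\rangle$ on the $i$-th plane for every $i$. The function $2-|t(x)|$ has error zero on $\D_J$. On the cube it is computed with hidden widths $1$ and $2$, that is, with $n+8$ parameters. Hence $\D_J\in\D_{n+8}(n,1/4)$.

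A layered network with $n_1\ge2$ has at least $2n+5$ parameters. A network with $n_1=1$ is invariant along some direction in each plane, so its error on $\D$ is at least $1/(3000M)>2\epsilon$ by (G3). Lemma \ref{lem-hide} with $w=2n+4$ completes the proof.
\end{proof}

\section{Proof of Theorem \ref{th-three}}\label{app-three}

\subsection{The median of three networks}

\begin{lemma}\label{lem-med}
Let $\F_1,\F_2,\F_3$ have $w$ parameters in total. On $[0,1]^n$, their median is computed with at most $w+C$ parameters in the graph model, and with at most $20w+C$ in the layered model.
\end{lemma}

\begin{proof}
Replace each output by the neuron $\sigma(\F_i+B)$, where $B$ is so large that $\F_i+B\ge0$ on the cube for all $i$. The median of three numbers is a fixed composition of maxima and minima, and costs $O(1)$ parameters. This proves the claim for the graph model.

In the layered model, each network is now a chain of nonnegative layers with widths $n_0=n,\dots,n_{L+1}=1$. A chain can wait at a layer by copying it. Call layer $j$ a \emph{resting layer} if $n_j=\min_{i\le j}n_i$. The input and the last layer are resting layers.

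In the first joint layer, each chain with $n_1\le n$ advances one step, and each other chain copies the input. This costs at most $w$ and leaves all chains at resting layers. We then repeat the following. Choose an unfinished chain whose current width $q$ is largest, and advance it to its next resting layer while the other two wait. Each waiting chain has width at most $q$.

Consider a step from layer $j$ to layer $j+1$ in such a move. Then $n_i\ge q$ for all $i\le j$, so the step costs at most
\[
(n_j+2q+1)(n_{j+1}+2q)\le3(n_j+1)n_{j+1}+8n_jq.
\]
If $j\ge1$, then $n_jq\le n_{j-1}n_j$. If $j=0$, then $q=n<n_1$, and so $n_0q\le n_0n_1$. Summing over all steps and chains, the total cost is at most $w+3w+16w=20w$. The median adds $O(1)$.
\end{proof}

\subsection{The algorithm and its generalization}

We use the following result.

\begin{lemma}[{\cite[Proposition 2.2]{RZ}}]\label{lem-rz}
Let $\mathcal C$ be a family of sets with VC dimension $V\ge1$, and let $\D$ be a distribution. Let $A$ be a deterministic map that assigns to each sequence $S$ of $N'$ points a set $A(S)\in\mathcal C$ disjoint from $S$. For independent $S,T\sim\D^{N'}$ and every integer $q\ge1$,
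\[
\big\|\D(A(S)\cap A(T))\big\|_{L_q}\le62400\,(V+q)/N'.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th-three}]
\textbf{The algorithm.}
Fix a deterministic rule that assigns to each dataset a memorization network with the fewest parameters. For each architecture, memorization is a semialgebraic condition, so the rule can be chosen measurable.

Split $\D_{tr}$ by position into parts $S_1,S_2,S_3$ of size $N'=\lfloor N/3\rfloor$ and a remainder $S_0$. Let $\F_i$ be the output of the rule on the dataset with $S_i$ left out. Leaving out one part in this way follows \cite{Hanneke,BHMZ}. The algorithm returns the median $\F$ of $\F_1,\F_2,\F_3$.

The label of the median is the majority label. Every sample is memorized by at least two of the $\F_i$, so $\F$ memorizes $\D_{tr}$. Each $\F_i$ almost surely has at most $N_\D$ parameters, and Lemma \ref{lem-med} gives (1).

\textbf{Generalization.}
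Let $\D\in\D_W(n)$. Let $\mathcal C$ consist of the empty set and the error sets of all networks with at most $W$ parameters. Its VC dimension is $O(W^2)$ by Lemma \ref{lem-arch}(3). Write $B_i$ for the error set of $\F_i$.

Condition on $S_3$ and $S_0$. Let $A(S)$ be the error set of the output of the rule on $(S,S_3,S_0)$ if this output has at most $W$ parameters, and the empty set otherwise. Almost surely, $B_1=A(S_2)$ and $B_2=A(S_1)$. Lemma \ref{lem-rz}, followed by integration over $S_3$ and $S_0$, gives
\[
\|\D(B_1\cap B_2)\|_{L_q}\le C(W^2+q)/N'.
\]
We let the rule sort its input first, so that it ignores the order of the samples. Then the same bound holds for the other two pairs.

The median errs only where two of the networks err. Hence $\|\err_\D(\F)\|_{L_q}\le C(W^2+q)/N$ for $N\ge3$. Take $q=\lceil\ln(1/\delta)\rceil$. By Markov's inequality, the error exceeds $eC(W^2+q)/N$ with probability at most $e^{-q}\le\delta$. This proves (2).
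\end{proof}

\end{document}
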